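# LazySVD Revisited: A Short Proof by One Potential Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

LazySVD computes a rank-$k$ SVD by finding an approximate leading singular vector, projecting it out, and repeating. Allen-Zhu and Li [1] proved that this procedure satisfies subspace, spectral norm, Rayleigh quotient and Schatten norm guarantees with no assumption on spectral gaps. Their proof follows a sequence of perturbed eigenspaces across $k$ moving thresholds.

In this paper, we prove all four guarantees by following one number: the total amount by which the remaining eigenvalues fall short of a fixed threshold. The proof uses one elementary trace inequality and Cauchy interlacing, and no perturbation theory for eigenvectors. It also gives a stronger theorem. For instance, the accuracy required for the spectral norm guarantee relaxes from order $\delta^6k^{-4}(\lambda_{k+1}/\lambda_1)^6$ to order $\delta k^{-1}(\lambda_{k+1}/\lambda_1)$, which is optimal for a black-box eigenvector subroutine.

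## 1 Introduction

The $k$-SVD problem asks for the top $k$ left singular vectors of a matrix $A\in\mathbb R^{d\times n}$. These are the top $k$ eigenvectors of $M=AA^\top$, whose eigenvalues we denote by $\lambda_1\ge\dots\ge\lambda_d$. A natural method is *deflation*: compute a leading eigenvector $v$, replace $M$ by $(I-vv^\top)M(I-vv^\top)$, and repeat. The difficulty is that a fast 1-PCA routine cannot tell close eigenvalues apart, so $v$ may be far from every eigenvector. Musco and Musco [11] asked whether single-vector methods can nevertheless avoid a dependence on all the intermediate gaps.

We know of two earlier works that analyze the error of this procedure without gap assumptions. Both measure the 1-PCA routine by two parameters. Its output may put squared mass $\varepsilon_{\mathsf{pca}}$ on eigenvalues that lie below the largest one by a given *multiplicative error*. The running time is polylogarithmic in $1/\varepsilon_{\mathsf{pca}}$, but polynomial in the inverse of the multiplicative error.

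The *first analysis* is due to Allen-Zhu and Li [1], who named the procedure LazySVD. Their main theorem says that multiplicative error $\delta/2$ in each call gives a $\delta$-approximate $k$-SVD in four different senses. The proof develops an approximate projection lemma, a gap-free Wedin theorem, and a lemma that approximately embeds the low eigenspace of each deflated matrix into that of the next. An induction composes these embeddings while raising the threshold at every step. The spectral and Schatten bounds each need a further argument.

The *second analysis* is due to Jambulapati, Kumar, Li, Pandey, Pensia and Tian [7]. They give a short interlacing proof that deflation preserves the approximation ratio for the captured variance. They deduce a subspace guarantee from it, and prove another one by Wedin-type decompositions and recursive merging. Both subspace guarantees need a multiplicative error smaller than $\delta$ by polynomial factors, so neither recovers the theorem of [1] or its running time.

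| Analysis | Multiplicative error per call | $\varepsilon_{\mathsf{pca}}$ for subspace error $\varepsilon$ | $\varepsilon_{\mathsf{pca}}$ for Schatten-$q$ norm | Schatten ratio |
|---|---|---|---|---|
| [1, Theorem 4.1] | $\delta/2$ | $\frac{\varepsilon^4\delta^2}{2^{12}k^4\kappa_k^2}$ | $\frac{\delta^6}{2^{28}k^4d^{4/q}\kappa_{k+1}^6}$ | $\frac{(1+\delta)^2}{(1-\delta)^2}$ |
| [7, Eq. (3)] | $\Theta\big(\frac{\varepsilon^2\delta}{k\kappa_k}\big)$ | $\Theta\big(\frac{\varepsilon^2\delta}{k\kappa_k}\big)$ | N/A | N/A |
| [7, Theorem 2], if $\varepsilon\kappa_k\le\delta$ | $\Theta(\delta/k^3)$ | $\varepsilon^2/k^{\Theta(\log k)}$ | N/A | N/A |
| **Theorem 4.1** | $\delta/2$ | $\frac{\varepsilon^2\delta}{6k\kappa_k}$ | $\frac{\delta}{6k\kappa_{k+1}}$ | $\frac1{1-\delta}$ |

Table 1: Gap-free analyses of deflation. Here $\kappa_i=\lambda_i^{-1}\lambda_1$, and $q=\infty$ is the spectral norm. Our $\delta$ is called $\delta_\times$ in [1]. For constant $k$, the third row tolerates a larger $\varepsilon_{\mathsf{pca}}$ than ours within its regime.

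### 1.1 Our Results

We give a new proof of the main theorem of [1], for the same algorithm and with weaker hypotheses. Fix a threshold $\theta$ slightly below the largest eigenvalue seen in the last call, and consider

$$\sum_{\nu}\max\{\theta-\nu,\,0\},$$

where $\nu$ ranges over the eigenvalues of $M$ compressed to the space that has not yet been removed. The proof consists of three observations.

- Each iteration lowers this potential by at most $3\lambda_1\varepsilon_{\mathsf{pca}}$.
- The total decrease bounds the overlap of the output with the low eigenvectors of $M$.
- The total decrease also bounds how far the remaining eigenvalues, capped at $\theta$, exceed $\lambda_{k+1},\dots,\lambda_d$. This handles the spectral norm and all Schatten norms together.

The whole argument is Lemma B.1 and the proof that opens Appendix C. It applies to any 1-PCA routine with the guarantee described above. So that no lemma of [1] is assumed, Appendix A verifies this guarantee for the particular routine used there.

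**Other Related Work.** The variational description of our potential is a form of Ky Fan's maximum principle [3]. Traces and interlacing were applied to deflation in [7], for the ordinary trace. The new ingredient here is the truncation at $\theta$, which keeps the multiplicative error out of the loss per iteration. The quadratic error in Lemma B.1 is in the spirit of gap-free Rayleigh–Ritz bounds such as those of [2]. Kacham and Woodruff [8] implement LazySVD in finite precision. Liao et al. [9] study inexact Hotelling deflation through the Davis–Kahan theorem, and Meyer, Musco and Musco [10] analyze single-vector Krylov methods.

## 2 Preliminaries

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{S_q}$ for the spectral, Frobenius and Schatten-$q$ norms, and $\|\cdot\|$ for the Euclidean norm. All projectors are orthogonal, and a matrix is *orthonormal* if its columns are.

For a symmetric matrix $B$, let $\Pi_B$ be the projector onto the span of its eigenvectors with positive eigenvalue. Define

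$$B_+\stackrel{\text{def}}{=}B\,\Pi_B\qquad\text{and}\qquad\Phi(B)\stackrel{\text{def}}{=}\mathrm{Tr}(B_+).$$

Thus $\Phi(B)$ is the sum of the positive eigenvalues of $B$. Since $B_+\succeq B$ and $B_+\succeq0$, any two projectors $Q\preceq P$ satisfy

$$\mathrm{Tr}(BQ)\le\mathrm{Tr}(B_+Q)\le\mathrm{Tr}(B_+P)\le\Phi(B).\tag{2.1}$$

**Fact 2.1** (Cauchy interlacing [6])**.** *If $M\in\mathbb R^{d\times d}$ is symmetric and $W\in\mathbb R^{d\times(d-k)}$ is orthonormal, then $\lambda_i(W^\top MW)\ge\lambda_{k+i}(M)$ for all $i\le d-k$.*

The next fact is used only to count running time.

**Fact 2.2** (linear solvers; see [4, 5])**.** *Let $N\succeq0$ and $\lambda I-N\succeq gI$ with $g>0$. Up to factors polylogarithmic in the parameters and the accuracy, accelerated gradient descent (AGD) solves a linear system in $\lambda I-N$ in $O(\sqrt{\lambda/g})$ iterations, each costing one product with $N$ and $O(d)$ further time. If $N=\frac1n\sum_{i=1}^n a_ia_i^\top$ with $\|a_i\|\le1$, accelerated SVRG solves it in time $O(nd+n^{3/4}d\lambda^{1/4}g^{-1/2})$, up to such factors.*

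## 3 The 1-PCA Subroutine

Let $N\succeq0$ be nonzero. We call a unit vector $w$ a **$(\gamma,\eta)$-leading vector** of $N$ if its projection onto the span of the eigenvectors with eigenvalue at most $(1-\gamma)\|N\|_2$ has squared norm at most $\eta$.

To compute such a vector, [1] uses the following variant of the shift-and-invert method [4, 5]. Given a linear solver $\mathcal A$ and a starting vector $\widehat w_0$, let $\mathtt{Power}(\lambda,m,\widetilde\varepsilon)$ be the routine that calls $\mathcal A$ to find $\widehat w_1,\dots,\widehat w_m$ with $\|\widehat w_t-(\lambda I-N)^{-1}\widehat w_{t-1}\|\le\widetilde\varepsilon$, and returns $\widehat w_m/\|\widehat w_m\|$.

**Algorithm 1** $\mathtt{AppxPCA}(\mathcal A,N,\gamma,\eta,p)$, from [1]

1. Set $m_1=\lceil4\log\frac{288d}{p^2}\rceil$, $m_2=\lceil\log\frac{36d}{p^2\eta}\rceil$, $\widetilde\varepsilon_1=\frac1{64m_1}(\frac\gamma6)^{m_1}$ and $\widetilde\varepsilon_2=\frac\eta{8m_2}(\frac\gamma6)^{m_2}$.
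2. Draw $\widehat w_0$ uniformly from the unit sphere, and set $\lambda\leftarrow1+\gamma$.
3. Repeat the following, stopping after the first round that ends with $\Delta\le\gamma\lambda/3$:
   - $w\leftarrow\mathtt{Power}(\lambda,m_1,\widetilde\varepsilon_1)$;
   - call $\mathcal A$ to find $v$ with $\|v-(\lambda I-N)^{-1}w\|\le\widetilde\varepsilon_1$;
   - $\Delta\leftarrow\frac1{2(w^\top v-\widetilde\varepsilon_1)}$ and $\lambda\leftarrow\lambda-\Delta/2$.
4. Return $\mathtt{Power}(\lambda,m_2,\widetilde\varepsilon_2)$.

The following guarantee is known [1, 4]. We prove it in Appendix A.

**Theorem 3.1** (`AppxPCA`)**.** *Let $0\preceq N\preceq I$ with $\mu=\|N\|_2>0$, and let $\gamma\in(0,\frac12]$ and $\eta,p\in(0,1)$. With probability at least $1-p$,* `AppxPCA` *returns a $(\gamma,\eta)$-leading vector of $N$ after $O(m_1\log\frac1{\gamma\mu}+m_2)$ calls to $\mathcal A$, and every shift it uses satisfies $\lambda-\mu\ge\gamma\lambda/12$.*

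## 4 Main Algorithm and Theorems

**Algorithm 2** $\mathtt{LazySVD}(\mathcal A,M,k,\delta,\varepsilon_{\mathsf{pca}},p)$, from [1]

1. Set $M_0=M$, $V_0=[\,]$ and $P_0=I$.
2. For $s=1,\dots,k$:
   - $v_s'\leftarrow\mathtt{AppxPCA}(\mathcal A,M_{s-1},\delta/2,\varepsilon_{\mathsf{pca}},p/k)$;
   - $v_s\leftarrow P_{s-1}v_s'/\|P_{s-1}v_s'\|$ and $V_s\leftarrow[V_{s-1},v_s]$;
   - $P_s\leftarrow I-V_sV_s^\top$ and $M_s\leftarrow P_sMP_s$.
3. Return $V_k$.

### 4.1 The Core Theorems

**Theorem 4.1** (approximation)**.** *Let $M\in\mathbb R^{d\times d}$ be symmetric, with eigenvalues $1\ge\lambda_1\ge\dots\ge\lambda_d\ge0$ and orthonormal eigenvectors $u_1,\dots,u_d$, and put $\lambda_{d+1}=0$. Let $k\in[d]$ satisfy $\lambda_k>0$, and let $\delta,\varepsilon_{\mathsf{pca}},p\in(0,1)$ and $\varepsilon>0$. With probability at least $1-p$, the output $V_k$ of* `LazySVD` *is orthonormal and the following hold simultaneously.*

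*(a) Subspace guarantee. Let $U$ have as columns all $u_j$ with $\lambda_j\le(1-\delta)\|M_{k-1}\|_2$. If $\varepsilon_{\mathsf{pca}}\le\frac{\varepsilon^2\delta\lambda_k}{6k\lambda_1}$, then*
$$\|V_k^\top U\|_2\le\|V_k^\top U\|_F\le\varepsilon.$$

*(b) Spectral norm guarantee. If $\varepsilon_{\mathsf{pca}}\le\frac{\delta\lambda_{k+1}}{6k\lambda_1}$, then*
$$\lambda_{k+1}\le\|M_k\|_2\le\frac{\lambda_{k+1}}{1-\delta}.$$

*(c) Rayleigh quotient guarantee. If $\varepsilon_{\mathsf{pca}}\le\frac{\delta\lambda_k}{6k\lambda_1}$, then*
$$(1-\delta)\lambda_k\le v_k^\top Mv_k\le\frac{\lambda_k}{1-\delta}.$$

*(d) Schatten norm guarantee. If $\varepsilon_{\mathsf{pca}}\le\frac{\delta\lambda_{k+1}}{6k\lambda_1}$, then for all $q\ge1$,*
$$\|M_k\|_{S_q}\le\frac1{1-\delta}\Big(\sum_{i>k}\lambda_i^q\Big)^{1/q}.$$

This contains Theorem 4.1 of [1], in the formal version given in Appendix C of that paper. Each hypothesis there implies the corresponding one here, and each conclusion here implies the one there; see Table 1. (In [1], part (c) has the same hypothesis as (b). Part (a) is trivial for $\varepsilon\ge1$. If $\lambda_k=0$, no positive $\varepsilon_{\mathsf{pca}}$ meets the hypotheses of either theorem.)

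Since the algorithm is unchanged, so are the running times obtained in [1]. Below, $\widetilde O$ hides factors polylogarithmic in $n,d,1/\delta,1/p,1/\varepsilon_{\mathsf{pca}}$ and $1/\lambda_k$.

**Theorem 4.2** (running time)**.** *With AGD,* `LazySVD` *takes time $\widetilde O\big((kT+k^2d)/\sqrt\delta\big)$, where $T=\mathsf{nnz}(M)$ if $M$ is explicit and $T=\mathsf{nnz}(A)$ if $M=AA^\top$. If $M=\frac1n\sum_ia_ia_i^\top$ with $\|a_i\|\le1$, then with accelerated SVRG it takes time $\widetilde O\big(knd+kn^{3/4}d\lambda_k^{-1/4}\delta^{-1/2}\big)$.*

### 4.2 Consequences for $k$-SVD

Let $A$ have singular values $1\ge\sigma_1\ge\dots\ge\sigma_d$ with $\sigma_{k+1}>0$, and let $A_k^*$ be its best rank-$k$ approximation. Running `LazySVD` on $M=AA^\top$ gives the two $k$-SVD results of [1] with milder accuracy requirements.

**Corollary 4.3** (gap-dependent $k$-SVD)**.** *Suppose $\mathsf{gap}=(\sigma_k-\sigma_{k+1})/\sigma_k>0$, and let $\varepsilon\in(0,1)$. Take $\delta=\mathsf{gap}$ and $\varepsilon_{\mathsf{pca}}=\frac{\varepsilon^2\mathsf{gap}\,\sigma_k^2}{6k\sigma_1^2}$. With probability at least $1-p$, we have $\|V_k^\top(u_{k+1},\dots,u_d)\|_F\le\varepsilon$.*

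**Corollary 4.4** (gap-free $k$-SVD)**.** *Let $\varepsilon\in(0,1)$. Take $\delta=\varepsilon/2$ and $\varepsilon_{\mathsf{pca}}=\frac{\varepsilon\sigma_{k+1}^2}{12k\sigma_1^2}$. With probability at least $1-p$, we have*

$$\|A-V_kV_k^\top A\|_{S_q}^2\le(1+\varepsilon)\|A-A_k^*\|_{S_q}^2\quad\text{for all }q\in[2,\infty],$$

*and $|v_i^\top AA^\top v_i-\sigma_i^2|\le\varepsilon\sigma_i^2$ for all $i\in[k]$.*

**Remark 4.5.** The proof of Theorem 4.1 uses only that each $v_s'$ is a $(\delta/2,\varepsilon_{\mathsf{pca}})$-leading vector of $M_{s-1}$. At this generality, the hypothesis of (b) is optimal up to a factor of $12$, for every $k$ and all $\delta,\lambda_{k+1}/\lambda_1\le\frac14$. Appendix C.2 gives the example.

### 4.3 High-Level Ideas Behind the Proof

Set $\theta=(1-\delta/2)\|M_{k-1}\|_2$. The norms $\|M_s\|_2$ are nonincreasing, so every call returns a vector with little mass on eigenvalues below this one threshold. If that mass were zero, deflation would leave the part of the spectrum below $\theta$ untouched.

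When the mass is small but positive, the eigenspace below $\theta$ is unstable, because an eigenvalue near $\theta$ can cross it. This is why [1] moves the threshold in every iteration. We instead give an eigenvalue $\nu$ the weight $\max\{\theta-\nu,0\}$, so that eigenvalues near the threshold hardly count. The total weight after $s$ iterations is $\Phi(B_s)$, where $B_s=P_s(\theta I-M)P_s$.

By (2.1), $\Phi(B)$ is the maximum of $\mathrm{Tr}(BQ)$ over projectors $Q$. We can therefore compare two matrices by evaluating one at the maximizer of the other. Evaluating $B_s$ at the maximizer for $B_{s-1}$ shows that one iteration loses little. Evaluating $B_0$ at the maximizer for $B_k$ shows that overlap between $V_k$ and the low eigenvectors of $M$ forces a loss. We never need to know whether the two maximizers are close.

# Appendix

## A Proof of Theorem 3.1: The 1-PCA Subroutine

This appendix concerns only the solver, and is independent of the deflation argument.

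Let $u$ be a unit top eigenvector of $N$, and let $\alpha=p/\sqrt d$. With probability at least $1-p$, we have $|u^\top\widehat w_0|\ge\alpha$. Indeed, for $d\ge3$ a coordinate of a uniform unit vector has density at most $\sqrt{d/(2\pi)}$; for $d=2$ the failure probability is $\frac2\pi\arcsin\alpha\le\alpha$; and $d=1$ is trivial. We assume this event from now on.

For a shift $\lambda>\mu$, write $g=\lambda-\mu$ and $R=g(\lambda I-N)^{-1}$. Then $0\preceq R\preceq I$ and $Ru=u$.

**Lemma A.1.** *Let $0<g\le\frac32$ and $\widetilde\varepsilon\le12^{-m}/m$, and let $c\in[\frac12,1)$ satisfy $c^m\le\alpha/2$. Let $L$ project onto the eigenvectors of $R$ with eigenvalue at most $c$. Then $w=\mathtt{Power}(\lambda,m,\widetilde\varepsilon)$ satisfies $\|Lw\|\le4c^m/\alpha$.*

*Proof.* The vectors $x_t=g^t\widehat w_t$ satisfy $\|x_t-Rx_{t-1}\|\le g^t\widetilde\varepsilon$. Hence $\|x_m-R^m\widehat w_0\|\le m(\frac32)^m\widetilde\varepsilon\le c^m$. It follows that $\|Lx_m\|\le2c^m$ and $\|x_m\|\ge\alpha-c^m\ge\alpha/2$. □

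*Proof of Theorem 3.1.* Both tolerances satisfy $\widetilde\varepsilon_i\le12^{-m_i}/m_i$, and initially $g\in[\gamma,\frac32]$.

Consider a round that starts with $0<g\le\frac32$. Since $(7/8)^{m_1}\le e^{-m_1/8}\le\alpha/\sqrt{288}$, Lemma A.1 with $c=7/8$ gives $\|Lw\|^2\le\frac1{18}$. Thus $1\ge w^\top Rw\ge\frac78\cdot\frac{17}{18}>\frac34$. The number $g(w^\top v-\widetilde\varepsilon_1)$ lies between $w^\top Rw-2g\widetilde\varepsilon_1$ and $w^\top Rw$, hence in $[\frac12,1]$. So $\Delta\in[g/2,g]$, and the new value $g'=g-\Delta/2$ satisfies

$$g/2\le g'\le3g/4\qquad\text{and}\qquad\Delta/2\le g'\le3\Delta/2.\tag{A.1}$$

By induction, (A.1) holds in every round. As $\Delta\le g$ and $\lambda>\mu$, the loop stops after $O(\log\frac1{\gamma\mu})$ rounds.

We have $g\ge\gamma\lambda/6$ initially and, by (A.1), after every round that fails the stopping test. The last round decreases $\lambda$ and at most halves $g$. Hence $g\ge\gamma\lambda/12$ throughout.

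On exit, $g\le3\Delta/2\le\gamma(\mu+g)/2$, so $g\le\gamma\mu$. Every eigenvalue of $N$ that is at most $(1-\gamma)\mu$ therefore corresponds to an eigenvalue of $R$ that is at most $g/(g+\gamma\mu)\le\frac12$. Since $2^{-m_2}\le e^{-m_2/2}\le\alpha\sqrt\eta/6$, Lemma A.1 with $c=\frac12$ shows that the output is a $(\gamma,\eta)$-leading vector. □

## B The Lemma Needed for the Main Theorem

**Lemma B.1** (compression)**.** *Let $B$ be symmetric, let $V$ be orthonormal, and let $P=I-VV^\top$. Then*

$$\mathrm{Tr}(V^\top B_+V)\;\le\;\Phi(B)-\Phi(PBP)\;\le\;3\,\|B\|_2\,\|\Pi_BV\|_F^2.$$

*Proof.* For the lower bound, let $Q=\Pi_{PBP}$. Its range lies in that of $P$, so (2.1) gives

$$\Phi(PBP)=\mathrm{Tr}(BQ)\le\mathrm{Tr}(B_+P)=\Phi(B)-\mathrm{Tr}(V^\top B_+V).$$

For the upper bound, apply (2.1) to the matrix $PBP$ and the projector $\Pi_B$, and expand $P$:

$$\Phi(PBP)\ge\mathrm{Tr}(PBP\,\Pi_B)=\Phi(B)-2\,\mathrm{Tr}(V^\top B_+V)+\mathrm{Tr}\big((V^\top BV)(V^\top\Pi_BV)\big).$$

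The matrix $V^\top\Pi_BV$ is positive semidefinite with trace $\|\Pi_BV\|_F^2$. Since $B_+\preceq\|B\|_2\Pi_B$ and $V^\top BV\succeq-\|B\|_2I$, the right-hand side is at least $\Phi(B)-3\|B\|_2\|\Pi_BV\|_F^2$. □

## C Proof of Theorem 4.1: The Main Theorem

*Proof of Theorem 4.1.* By interlacing, each call has an input with $\|M_{s-1}\|_2\ge\lambda_s>0$. By Theorem 3.1 and a union bound, with probability at least $1-p$ every $v_s'$ is a $(\delta/2,\varepsilon_{\mathsf{pca}})$-leading vector of $M_{s-1}$. Such a vector is not in the kernel of $M_{s-1}$, so $v_s$ is well defined and $V_s$ is orthonormal. The rest of the proof is deterministic. In particular, it also applies with $k$ replaced by any smaller positive index.

Define

$$\theta=(1-\delta/2)\|M_{k-1}\|_2\qquad\text{and}\qquad B_s=P_s(\theta I-M)P_s=\theta P_s-M_s.$$

We have $\lambda_1=\|M_0\|_2\ge\dots\ge\|M_k\|_2$. Also, $\|B_s\|_2\le\|\theta I-M\|_2\le\lambda_1$.

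**The potential decreases slowly.** Fix $s\in[k]$, and let $\Pi=\Pi_{B_{s-1}}$. An eigenvector of $B_{s-1}$ with positive eigenvalue is orthogonal to $V_{s-1}$. It is therefore an eigenvector of $M_{s-1}$ with eigenvalue below $\theta\le(1-\delta/2)\|M_{s-1}\|_2$. The columns of $V_{s-1}$ are eigenvectors of $M_{s-1}$ with eigenvalue zero. Writing $a=\|V_{s-1}^\top v_s'\|^2$, the guarantee on $v_s'$ thus gives $\|\Pi v_s'\|^2+a\le\varepsilon_{\mathsf{pca}}$, and

$$\|\Pi v_s\|^2=\frac{\|\Pi v_s'\|^2}{1-a}\le\frac{\varepsilon_{\mathsf{pca}}-a}{1-a}\le\varepsilon_{\mathsf{pca}}.$$

Since $B_s=(I-v_sv_s^\top)B_{s-1}(I-v_sv_s^\top)$, the upper bound in Lemma B.1 yields $\Phi(B_{s-1})-\Phi(B_s)\le3\lambda_1\varepsilon_{\mathsf{pca}}$. Summing over $s$,

$$\Phi(B_0)-\Phi(B_k)\le3k\lambda_1\varepsilon_{\mathsf{pca}}.\tag{C.1}$$

**(a)** Each column of $U$ is an eigenvector of $B_0=\theta I-M$ with eigenvalue at least $\frac\delta2\|M_{k-1}\|_2\ge\frac\delta2\lambda_k$. Hence $(B_0)_+\succeq\frac\delta2\lambda_kUU^\top$. The lower bound in Lemma B.1, with $B=B_0$ and $V=V_k$, now gives

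$$\frac{\delta\lambda_k}2\|V_k^\top U\|_F^2\le\Phi(B_0)-\Phi(B_k)\le3k\lambda_1\varepsilon_{\mathsf{pca}}\le\frac{\delta\lambda_k}2\,\varepsilon^2.$$

**(b) and (d)** Let $\nu_1\ge\dots\ge\nu_{d-k}$ be the eigenvalues of $M_k$ on the range of $P_k$. Interlacing gives $\nu_i\ge\lambda_{k+i}$, which for $i=1$ is the lower bound in (b). It also shows that the numbers

$$e_i\stackrel{\text{def}}{=}\min\{\nu_i,\theta\}-\min\{\lambda_{k+i},\theta\}$$

are nonnegative. We have $\Phi(B_k)=\sum_i(\theta-\min\{\nu_i,\theta\})$ and $\Phi(B_0)\ge\sum_i(\theta-\min\{\lambda_{k+i},\theta\})$. So (C.1) gives $\sum_ie_i\le3k\lambda_1\varepsilon_{\mathsf{pca}}\le\frac\delta2\lambda_{k+1}$. Moreover, $\nu_i\le\|M_{k-1}\|_2$ implies

$$(1-\delta/2)\,\nu_i\le\min\{\nu_i,\theta\}\le\lambda_{k+i}+e_i.$$

Write $\lambda_{>k}=(\lambda_{k+1},\dots,\lambda_d)$ and take $\ell_q$ norms, for any $q\in[1,\infty]$:

$$(1-\delta/2)\|M_k\|_{S_q}\le\|\lambda_{>k}\|_q+\sum_ie_i\le(1+\delta/2)\|\lambda_{>k}\|_q.$$

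As $\frac{1+\delta/2}{1-\delta/2}\le\frac1{1-\delta}$, this proves (d), and the case $q=\infty$ proves (b).

**(c)** The vector $v_k'$ has squared mass at least $1-\varepsilon_{\mathsf{pca}}\ge1-\delta/2$ on eigenvalues of $M_{k-1}$ above $\theta$. Therefore

$$v_k^\top Mv_k=\frac{v_k'^\top M_{k-1}v_k'}{\|P_{k-1}v_k'\|^2}\ge(1-\delta/2)\,\theta\ge(1-\delta)\lambda_k.$$

In the other direction, $v_k^\top Mv_k=v_k^\top M_{k-1}v_k\le\|M_{k-1}\|_2\le\lambda_k/(1-\delta)$. The last step is trivial for $k=1$, and is part (b) for the index $k-1$ otherwise. □

### C.1 Proofs of Theorem 4.2 and the Corollaries

*Proof of Theorem 4.2.* The accounting follows [1]. By Theorem 3.1, the algorithm solves $\widetilde O(k)$ linear systems, each with $\lambda\ge\lambda_k$ and $g\ge\delta\lambda/24$. The proof of Lemma A.1 shows that $\|\widehat w_t\|\le2g^{-t}$, so each solve needs only $\widetilde O(1)$ digits of relative accuracy. A product with $M_s=P_sMP_s$ costs $O(T+kd)$, and Fact 2.2 gives the first bound.

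For the second bound, maintain the vectors $P_sa_i$ at cost $O(nd)$ per iteration. They have norm at most $1$ and represent $M_s$ in the form required by Fact 2.2. Finally, $\lambda^{1/4}g^{-1/2}=O(\lambda_k^{-1/4}\delta^{-1/2})$. □

*Proof of Corollary 4.3.* We have $\lambda_{k+1}=(1-\mathsf{gap})^2\lambda_k\le(1-\delta)\|M_{k-1}\|_2$. So $u_{k+1},\dots,u_d$ are among the columns of $U$ in Theorem 4.1(a). □

*Proof of Corollary 4.4.* We have $\|A-V_kV_k^\top A\|_{S_q}^2=\|M_k\|_{S_{q/2}}$ and $\|A-A_k^*\|_{S_q}^2=\|\lambda_{>k}\|_{q/2}$, and also $\frac1{1-\delta}\le1+\varepsilon$. Parts (b) and (d) give the norm bounds. Part (c), applied on the same event to each index $i\le k$, gives the Rayleigh quotient bounds. □

### C.2 The Example for Remark 4.5

Let $d=k+1$ and $M=I-(1-\tau)zz^\top$, where $z$ is a unit vector and $0<\tau,\delta\le\frac14$. Then $\lambda_1=\dots=\lambda_k=1$ and $\lambda_{k+1}=\tau$.

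For $s<k$, the range of $P_s$ has dimension at least two, and $M_s$ acts as the identity on the part of it orthogonal to $P_sz$. So there is a unit vector in this range with squared correlation exactly $\varepsilon_{\mathsf{pca}}$ with $P_sz/\|P_sz\|$, and it is a $(\delta/2,\varepsilon_{\mathsf{pca}})$-leading vector of $M_s$. Suppose the subroutine always returns such a vector. Then $\|P_sz\|^2=(1-\varepsilon_{\mathsf{pca}})^s$, and

$$\|M_k\|_2=\tau+(1-\tau)x,\qquad\text{where }x=1-(1-\varepsilon_{\mathsf{pca}})^k.$$

The conclusion of (b) forces $x\le\frac{\delta\tau}{(1-\delta)(1-\tau)}\le\frac{16}9\delta\tau\le\frac19$. Hence $k\varepsilon_{\mathsf{pca}}\le-\log(1-x)\le\frac98x\le2\delta\tau$. That is, $\varepsilon_{\mathsf{pca}}\le\frac{2\delta\lambda_{k+1}}{k\lambda_1}$ is necessary. □

## References

[1] Z. Allen-Zhu and Y. Li. LazySVD: Even faster SVD decomposition yet without agonizing pain. *NeurIPS*, 2016. arXiv:1607.03463.

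[2] M. E. Argentati, A. V. Knyazev, C. C. Paige and I. Panayotov. Bounds on changes in Ritz values for a perturbed invariant subspace of a Hermitian matrix. *SIAM J. Matrix Anal. Appl.*, 2008. arXiv:math/0610498.

[3] K. Fan. On a theorem of Weyl concerning eigenvalues of linear transformations I. *Proc. Natl. Acad. Sci. USA*, 35, 1949.

[4] D. Garber and E. Hazan. Fast and simple PCA via convex optimization. arXiv:1509.05647, 2015.

[5] D. Garber, E. Hazan, C. Jin, S. M. Kakade, C. Musco, P. Netrapalli and A. Sidford. Faster eigenvector computation via shift-and-invert preconditioning. *ICML*, 2016.

[6] R. A. Horn and C. R. Johnson. *Matrix Analysis*, 2nd edition, Section 4.3. Cambridge University Press, 2013.

[7] A. Jambulapati, S. Kumar, J. Li, S. Pandey, A. Pensia and K. Tian. Black-box $k$-to-1-PCA reductions: Theory and applications. *COLT*, 2024. arXiv:2403.03905.

[8] P. Kacham and D. P. Woodruff. Faster algorithms for Schatten-$p$ low rank approximation. *APPROX/RANDOM*, 2024. arXiv:2407.11959.

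[9] F. Liao, J. L. Kim, C. Barnum and A. Kyrillidis. On the error-propagation of inexact Hotelling's deflation for principal component analysis. arXiv:2310.04283, 2023.

[10] R. A. Meyer, C. Musco and C. Musco. On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation. *SODA*, 2024. arXiv:2305.02535.

[11] C. Musco and C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. *NeurIPS*, 2015. arXiv:1504.05477.
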